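# Matching bounds for the robustness parameters in the Stackelberg control of the Kuramoto–Sivashinsky equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust Stackelberg game of Montoya and Breton for the clamped Kuramoto–Sivashinsky equation on $(0,1)\times(0,T)$, with $T\ge T_0>0$ and bounded data. For every leader control of size at most $R\geq 1$ in $L^1_xL^2_t$, the follower and the disturbance have a unique saddle point once both penalties exceed $\exp(C\min\{R^2,(RT)^{2/3}\})$. When the leader's region meets the observation region, this is optimal up to the constant $C$, already for zero initial state and zero target. In that case, if the smaller penalty $\mu$ is large, the least size of a leader without a saddle point is of order $(\log\mu)^{1/2}+(\log\mu)^{3/2}/T$. For leaders measured in $L^2$, the best threshold independent of $T$ is $\exp(\Theta(R^2))$, while for fixed $T$ we place the power of $R$ between $8/13$ and $2/3$.

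## 1. Main problems. The size of the robustness parameters

In a Stackelberg strategy a leader commits to a control and a follower gives its best reply. In robust control the reply must also withstand the worst disturbance, so that control and disturbance form a saddle point of a cost functional [2, 12].

The two ideas were combined for heat equations in [10], for the Navier–Stokes system in [14], and for the Kuramoto–Sivashinsky (KS) equation by Montoya and Breton [13]. A linear stochastic KS–KdV equation was treated recently in [6]. These works obtain the saddle point by taking the penalties large. For a linear equation the required size does not depend on the leader. For a quadratic nonlinearity it may. The saddle point theorems of [13, 14] fix the leader first and do not quantify the dependence, although the hierarchic problem needs one pair of penalties for all competing leaders.

To our knowledge, no lower bound for this dependence has been published. The closest negative results are due to Pighin [16] and to Christof and Hafemeyer [4]. They show that nonlinear tracking problems have several minimizers for suitable targets, and [4] also rules out continuous selections of minimizers. Those results concern minimization and do not give a growth law for the penalties.

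This paper makes two contributions.

1. We give an explicit sufficient size for the penalties. It rests on a sharp bound for $\int_0^T\|u_x\|_\infty^2\,dt$ in terms of the force.
2. We construct leaders for which no saddle point exists, and whose size matches the sufficient condition. They sustain a concentrated unstable state. The construction works for any ratio of the two penalties and any position of the follower's region.

### 1.1. Main problems

Let $I=(0,1)$ and $Q=I\times(0,T)$, and let $\omega,\mathcal O,\mathcal O_d$ be nonempty open subsets of $I$. Functions on subsets of $Q$ are extended by zero. Put $Ay=y_{xxxx}+y_{xx}$. Given $u_0\in H_0^2(I)$ and $f\in L^2(Q)$, let $u=u^f$ solve
$$
\begin{cases}
u_t+Au+uu_x=f&\text{in }Q,\\
u=u_x=0&\text{on }\{0,1\}\times(0,T),\\
u(\cdot,0)=u_0&\text{in }I.
\end{cases}\tag{1.1}
$$
All equations on $I$ below carry these boundary conditions. We measure forces by
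$$
|f|_p=\Big(\int_0^1\|f(x,\cdot)\|_{L^2(0,T)}^p\,dx\Big)^{1/p},\qquad p=1,2 .
$$
Thus $|\cdot|_2$ is the norm of $L^2(Q)$, $|\cdot|_1$ is the usual cost for spatially sparse actuators [11], and $|f|_1\le|f|_2$.

The force is the sum of a leader $h\in L^2(\omega\times(0,T))$, a follower $v\in L^2(\mathcal O\times(0,T))$ and a disturbance $\psi\in L^2(Q)$. For a target $u_d\in L^2(\mathcal O_d\times(0,T))$ and $\gamma,\ell>0$, the cost in [13] is
$$
J_r(v,\psi;h)=F(h+v+\psi)+\frac{\ell^2}2|v|_2^2-\frac{\gamma^2}2|\psi|_2^2,\qquad
F(f)=\frac12\iint_{\mathcal O_d\times(0,T)}|u^f-u_d|^2 .
$$
A *saddle point for $h$* is a pair $(\bar v,\bar\psi)$ such that
$$
J_r(\bar v,\psi;h)\le J_r(\bar v,\bar\psi;h)\le J_r(v,\bar\psi;h)\quad\text{for all }v,\psi .
$$
Throughout, $\mu=\min\{\gamma,\ell\}$.

**Problem 1.** How large must $\mu$ be for every leader with $|h|_p\le R$ to have a saddle point?

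**Problem 2.** Conversely, estimate the critical radius
$$
R_p(\gamma,\ell,T)=\inf\{|h|_p:\ \text{there is no saddle point for }h\}.
$$

### 1.2. Main results

Fix $T_0>0$ and set
$$
\Phi(R,T)=\min\{R^2,(RT)^{2/3}\}.
$$

**Theorem 1.1.** *For every $K\ge0$ there is $C=C(T_0,K)$ with the following property. Let $T\ge T_0$, $R\ge1$, $\|u_0\|_{L^2(I)}+|u_d|_2\le K$ and*
$$
\mu\ge \exp\big(C\,\Phi(R,T)\big).
$$
*Then every leader with $|h|_1\le R$ has exactly one saddle point.*

**Theorem 1.2.** *Assume $\omega\cap\mathcal O_d\ne\emptyset$, $u_0=0$ and $u_d=0$. There are $\mu_0$ and $C$, depending only on $\omega,\mathcal O,\mathcal O_d,T_0$, with the following property. Let $T\ge T_0$, $\mu\ge\mu_0$ and $L=\log\mu$. Then some leader $h\in C_c^\infty(\omega\times(0,T))$ with*
$$
|h|_1\le C\Big(L^{1/2}+\frac{L^{3/2}}{T}\Big),\qquad
|h|_2\le C\Big(L^{1/2}+\frac{L^{13/8}}{T^{9/8}}\Big)\tag{1.2}
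$$
*has no saddle point. Moreover, $\sup_\psi\inf_vJ_r<\inf_v\sup_\psi J_r$ for all leaders in an $L^2$-neighbourhood of $h$.*

**Corollary 1.3.** *Under the assumptions of Theorem 1.2, after enlarging $\mu_0$,*
$$
c\Big(L^{1/2}+\frac{L^{3/2}}T\Big)\le R_1\le C\Big(L^{1/2}+\frac{L^{3/2}}T\Big),\qquad
R_1\le R_2\le C\Big(L^{1/2}+\frac{L^{13/8}}{T^{9/8}}\Big),
$$
*with $c,C>0$ independent of $\gamma,\ell,T$. In particular, $R_2$ is of order $L^{1/2}$ when $T\ge L$, and so is $\inf_{T\ge T_0}R_2$.*

Indeed, $R=c(L^{1/2}+L^{3/2}/T)$ satisfies $\Phi(R,T)\le\max\{4c^2,(2c)^{2/3}\}L$. So Theorem 1.1 gives the lower bound when $c$ is small and $\mu_0$ is large, and (1.2) gives the upper bounds.

**Remark 1.1.** Problem 3 of [13] first asks for a saddle point for every leader. In the setting of Theorem 1.2, no large $\gamma,\ell$ achieve this. It follows that the global convexity–concavity asserted in [13, Lemma 2.2] fails. Since $h$ can be absorbed into $\psi$, that property would hold for all leaders at once, and the minimax theorem [5, Ch. VI] would give each of them a saddle point. The constants in the proof of that lemma depend on the state.

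The conclusion of [13, Theorem 1.1], where $h$ is fixed, is correct, and Theorem 1.1 above proves it. The local controllability result [13, Theorem 1.2] uses small leaders and is not contradicted.

Section 2 proves Theorem 1.1 and a uniqueness property valid for leaders of any size. Section 3 proves Theorem 1.2. Section 4 contains comments and open problems, and the Appendix collects the standard tools.

## 2. The robust control problem

We write $\|\cdot\|$ for the $L^2$ norm in the space variable. For $y\in H^2_0(I)$, the Poincaré and Cauchy–Schwarz inequalities give
$$
\begin{gathered}
\|y\|\le\pi^{-2}\|y_{xx}\|,\qquad \|y_x\|_\infty\le\|y_{xx}\|,\qquad \langle Ay,y\rangle\ge\tfrac78\|y_{xx}\|^2,\\
|y(x)|\le \min\{x,1-x\}^{3/2}\|y_{xx}\|.
\end{gathered}\tag{2.1}
$$

### 2.1. Characterization of saddle points

By Lemma 5.1, $F$ is smooth and weakly sequentially continuous. For $u=u^f$ and $g\in L^2(Q)$, define the linearized state $y$ and the adjoint state $z$ by
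$$
y_t+Ay+(uy)_x=g,\qquad y(0)=0,\tag{2.2}
$$
$$
-z_t+Az-uz_x=(u-u_d)1_{\mathcal O_d},\qquad z(T)=0.\tag{2.3}
$$
The second derivative of $u^f$ in the direction $g$ solves (2.2) with source $-(y^2)_x$. By duality,
$$
F'(f)=z,\qquad F''(f)[g,g]=\iint_Q(1_{\mathcal O_d}+z_x)\,y^2.\tag{2.4}
$$
Lemma 5.1 also shows that $F'$ sends weakly convergent sequences to strongly convergent ones.

Every saddle point is a *critical point*, that is,
$$
v=-\ell^{-2}z1_{\mathcal O},\qquad\psi=\gamma^{-2}z,\qquad z=F'(h+v+\psi).\tag{2.5}
$$
This is the system of [13, Lemma 2.4]. We also use that saddle points are interchangeable [5, Ch. VI]: if $(v_1,\psi_1)$ and $(v_2,\psi_2)$ are saddle points for $h$, so is $(v_1,\psi_2)$.

### 2.2. A Lipschitz estimate for the forced equation

In this subsection and the next, $T\ge T_0$, $R\ge1$ and $\|u_0\|+|u_d|_2\le K$. Constants depend only on $T_0$ and $K$.

Both estimates below use the Burgers term as a coercive term, an idea developed for the KS equation in [7, 8].

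**Lemma 2.1.** *If $|f|_1\le R$ and $u=u^f$, then*
$$
E:=\sup_t\|u(t)\|^2+\iint_Qu_{xx}^2\le C\min\{R^2,R^{3/2}T^{1/4}\}.
$$

*Proof.* Write $[u](x)=\|u(x,\cdot)\|_{L^2(0,T)}$, $M=\max[u]$ and $D=\iint_Q u_{xx}^2$. Multiplying (1.1) by $u$ gives $E\le C(1+RM)$. By (2.1),
$$
[u](x)\le x^{3/2}D^{1/2}.\tag{2.6}
$$
Hence $M\le D^{1/2}$ and $E\le CR^2$. The second bound is clear if $M\le1$. So assume $M>1$, in which case $E\le CRM$.

Let $[u](x_*)=M$ and $\sigma=(M^2/D)^{1/3}$. By (2.6), $\sigma\le x_*$. Extend $u$ by zero to $x\in\mathbb R$. Taylor's formula gives
$$
\sigma[u_x](x)\le[u](x+\sigma)+[u](x)+\sigma^{3/2}D^{1/2}\le3M .
$$
Therefore $[u]\ge M/2$ on $(x_*-\sigma/6,x_*)$. By (2.6), $[u]\le M/4$ on $(0,\sigma/6)$.

Choose $\varphi\in C_c^\infty(0,x_*)$ that increases from $0$ to $1$ on $(0,\sigma/6)$, decreases to $0$ on $(x_*-\sigma/6,x_*)$, equals $1$ in between, and satisfies $|\varphi''|\le C\sigma^{-2}$. Testing (1.1) with $\varphi$ yields
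$$
\begin{aligned}
\frac{3M^2}{32}\le-\frac12\iint_Qu^2\varphi'
&=\iint_Q f\varphi-\iint_Qu_{xx}(\varphi''+\varphi)-\int_I(u(T)-u_0)\varphi\\
&\le RT^{1/2}+CT^{1/2}D^{1/2}\sigma^{-3/2}+2E^{1/2}.
\end{aligned}
$$
Here $D^{1/2}\sigma^{-3/2}=D/M\le CR$ and $E^{1/2}\le C(RM)^{1/2}$. By Young's inequality, $M^2\le C(RT^{1/2}+R^{2/3})\le CRT^{1/2}$. Insert this in $E\le CRM$. ∎

The next proof is a mollified form of the Riccati argument behind Oleinik's inequality [15]. After integration in time it controls both signs of $u_x$. Mollification combined with Jensen's inequality also appears, for the integrated equation, in [20].

**Proposition 2.2.** *If $|f|_1\le R$ and $u=u^f$, then*
$$
\int_0^T\|u_x(t)\|_\infty^2\,dt\le C\min\{R^2,R^{4/3}T^{1/3}\}.
$$

*Proof.* Put $m(t)=\|u_x(t)\|_\infty$ and $d(t)=\|u_{xx}(t)\|$. Since $m\le d$, Lemma 2.1 gives the bound $CR^2$.

Define $\lambda$ by $R=\lambda^6T^{1/2}$. It remains to show $\int m^2\le C\lambda^8T$. For $\lambda\le4$ this follows from the first bound. Let $\lambda>4$ and $\rho=1/\lambda$.

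Let $\phi_\rho$ be a standard nonnegative mollifier supported in $(-\rho,\rho)$. Set $q=\phi_\rho*u_x$ on $[\rho,1-\rho]$, and let $q_+(t)$ and $q_-(t)$ be the maximum and minimum of $q(\cdot,t)$. Then
$$
m\le|q_+|+|q_-|+2\rho^{1/2}d,\qquad |q_\pm|\le C\rho^{-3/2}E^{1/2}.\tag{2.7}
$$
Differentiating and mollifying (1.1), we get
$$
q_t+\phi_\rho*(u_x^2)+\phi_\rho*(uu_{xx})=\phi_\rho'*f-(\phi_\rho'''+\phi_\rho')*u_{xx}.
$$
By Jensen's inequality, $\phi_\rho*(u_x^2)\ge q^2$. Since $|u(x')-u(x)|\le\rho m$ for $|x-x'|\le\rho$,
$$
|\phi_\rho*(uu_{xx})-uq_x|\le C\rho^{1/2}md .
$$
At an interior extremum of $q(\cdot,t)$ we have $uq_x=0$. At $x=\rho$ and $x=1-\rho$, (2.1) and $|q_x|\le C\rho^{-1/2}d$ give $|uq_x|\le C\rho d^2$.

Because $u\in H^1(0,T;L^2)$, the functions $q_\pm$ are absolutely continuous. For almost every $t$, $q_\pm'(t)$ equals $q_t$ at any corresponding extremum. Thus, for both signs,
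$$
q_\pm'+q_\pm^2\le C\big(\rho^{1/2}md+\rho d^2+\rho^{-7/2}d+\rho^{-2}\|f(t)\|_{L^1}\big).
$$
Integrate in time, use (2.7) and $\iint_Q|f|\le RT^{1/2}$, and absorb the term $\rho^{1/2}md$ by Young's inequality. This gives
$$
\int_0^Tm^2\le C\big(\rho^{-3/2}E^{1/2}+\rho E+\rho^{-7/2}(TE)^{1/2}+\rho^{-2}RT^{1/2}\big).
$$
By Lemma 2.1, $E\le C\lambda^9T$. So each term on the right is at most $C\lambda^8T$. ∎

### 2.3. Existence of the saddle point

*Proof of Theorem 1.1.* Let $|f-h|_2\le2$, so that $|f|_1\le3R$. With $m=\|u^f_x\|_\infty$, Proposition 2.2 gives
$$
\Lambda:=\int_0^T(m-1)_+\,dt\le\min\Big\{\int_0^T m^2,\ \Big(T\int_0^T m^2\Big)^{1/2}\Big\}\le C\Phi(R,T).
$$
Multiplying (2.2) by $y$ and using (2.1), we find
$$
\frac d{dt}\|y\|^2+\|y_{xx}\|^2\le(m-1)_+\|y\|^2+\|g\|^2 .
$$
Hence $\sup_t\|y\|^2$ and $|y_{xx}|_2^2$ are at most $e^\Lambda|g|_2^2$. The same computation for (2.3) gives $|z_{xx}|_2^2\le2e^\Lambda F(f)$. By (2.4) and (2.1),
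$$
|F''(f)[g,g]|\le e^{3\Lambda/2}\big(1+\sqrt{2F(f)}\big)|g|_2^2 .
$$
Lemma 2.1 also gives $F(h+g)\le C(R^2+|g|_2^2)$ for every $g$. Since $\Phi\ge cR^{2/3}$, there is $H\le e^{C\Phi(R,T)}$ such that
$$
|F'(f)|_2\le H\ \text{ and }\ \|F''(f)\|\le H\quad\text{if }|f-h|_2\le2,
$$
$$
F(h+g)\le H(1+|g|_2^2)\quad\text{for all }g.
$$

Assume $\mu^2\ge12H$. The map $g\mapsto(\gamma^{-2}-\ell^{-2}1_{\mathcal O})F'(h+g)$ is a contraction of the closed unit ball of $L^2(Q)$. Through (2.5), its fixed point defines a critical point $(\bar v,\bar\psi)$ with $|\bar v|_2,|\bar\psi|_2<1$.

On the product of the unit balls, $J_r$ is strictly convex in $v$ and strictly concave in $\psi$. For $|v|_2>1$ and $|\psi|_2>1$ we have
$$
J_r(v,\bar\psi;h)-J_r(0,\bar\psi;h)\ge\tfrac12\ell^2-2H>0,
$$
$$
J_r(\bar v,\psi;h)-J_r(\bar v,0;h)\le\big(5H-\tfrac12\gamma^2\big)|\psi|_2^2<0 .
$$
So $\bar v$ is the only global minimizer of $J_r(\cdot,\bar\psi;h)$, and $\bar\psi$ is the only global maximizer of $J_r(\bar v,\cdot;h)$. Thus $(\bar v,\bar\psi)$ is a saddle point, and by interchangeability there is no other. ∎

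### 2.4. Saddle points for leaders of arbitrary size

From now on $u_0=0$ and $u_d=0$. The energy identity and (2.1) then give $F(f)\le\frac12|f|_2^2$.

**Lemma 2.3.** *Let $\gamma\ge2$ and $\ell>0$.*

*a) Every saddle point satisfies $|v|_2+|\psi|_2\le4|h|_2/\mu$.*

*b) If $h_n\to h$ in $L^2$ and $(v_n,\psi_n)$ are saddle points for $h_n$, then a subsequence converges strongly to a saddle point for $h$.*

*c) If $h$ has no saddle point, then $\sup_\psi\inf_vJ_r<\inf_v\sup_\psi J_r$.*

*Proof.* a) The inequality $J_r(v,0;h)\le J_r(0,\psi;h)$ gives $\ell^2|v|_2^2+\gamma^2|\psi|_2^2\le2|h|_2^2+2|\psi|_2^2$. Hence $\ell|v|_2$ and $\gamma|\psi|_2$ are at most $2|h|_2$.

b) By a), a subsequence converges weakly. Then $F'(h_n+v_n+\psi_n)$ converges strongly, and so does $(v_n,\psi_n)$ by (2.5). The saddle inequalities pass to the limit.

c) The function $v\mapsto\sup_\psi J_r$ is finite, weakly sequentially lower semicontinuous and at least $\frac12\ell^2|v|_2^2$. The function $\psi\mapsto\inf_vJ_r$ is finite, weakly sequentially upper semicontinuous and at most $|h|_2^2-|\psi|_2^2$. So the first has a minimizer and the second has a maximizer. If the two optimal values were equal, these would form a saddle point. ∎

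**Proposition 2.4.** *Let $\gamma,\ell>0$. If $h$ has a saddle point with $v\ne0$, then it has no other saddle point.*

*Proof.* Let $(v_i,\psi_i)$, $i=1,2$, be saddle points with $v_1\neq0$, states $u_i$ and adjoint states $z_i$. Both $(v_1,\psi_2)$ and $(v_2,\psi_2)$ satisfy (2.5), so $v_1=-\gamma^2\ell^{-2}\psi_21_{\mathcal O}=v_2$. Hence $p=z_1-z_2$ vanishes on $\mathcal O\times(0,T)$. With $y=u_1-u_2$,
$$
\begin{aligned}
y_t+Ay+\tfrac12\big((u_1+u_2)y\big)_x&=\gamma^{-2}p,\\
-p_t+Ap-u_1p_x&=(1_{\mathcal O_d}+z_{2,x})\,y.
\end{aligned}\tag{2.8}
$$
All coefficients are bounded and $z_{2,x}$ is continuous. It suffices to show that $p=0$ in $Q$.

*Step 1: continuation in space.* There is an open rectangle $\mathcal O'\times(t_1,t_2)\subset\mathcal O\times(0,T)$ on which $1_{\mathcal O_d}+z_{2,x}$ does not vanish. If $\mathcal O\cap\mathcal O_d\ne\emptyset$, this holds near $t=T$, because $z_2(T)=0$. If $\mathcal O\cap\mathcal O_d=\emptyset$ and there is no such rectangle, then $z_{2,x}=0$ on $\mathcal O\times(0,T)$. Then (2.3) gives $z_{2,t}=0$ there, so $z_2=0$ there. This contradicts $v_2\ne0$.

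By (2.8), $y=p=0$ on this rectangle. Apply (5.1) to $y$ and to $p$, add the two inequalities, and absorb the lower order terms by taking $s$ large. This gives $y=p=0$ on $I\times(t_1,t_2)$.

*Step 2: continuation in time.* We use a weighted estimate in the manner of Agmon and Nirenberg [1]. Let $X=(y,p)$ and let $\mathcal A=\operatorname{diag}(A,-A)$, which is self-adjoint on $L^2(I)^2$. By (2.8) and (2.1),
$$
\|X'+\mathcal AX\|\le C\||\mathcal A|^{1/2}X\|.\tag{2.9}
$$
By the min–max principle, the eigenvalues of $A$ satisfy $\nu_j\ge\frac78(\pi j)^4$. Hence $\Delta_j=\sqrt{\nu_{j+1}}-\sqrt{\nu_j}$ tends to infinity along a subsequence. For $\sigma=\pm\frac12(\nu_j+\nu_{j+1})$, every eigenvalue $\nu$ of $\mathcal A$ satisfies $|\sigma+\nu|\ge\frac12\Delta_j|\nu|^{1/2}$.

For $\chi\in C_c^\infty(0,T)$ put $\tilde X=e^{-\sigma t}\chi X$. Since $\langle\tilde X',(\sigma+\mathcal A)\tilde X\rangle$ integrates to zero,
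$$
\frac{\Delta_j^2}4\int_0^T\||\mathcal A|^{1/2}\tilde X\|^2
\le\int_0^T\|\tilde X'+(\sigma+\mathcal A)\tilde X\|^2
=\int_0^Te^{-2\sigma t}\|\chi(X'+\mathcal AX)+\chi'X\|^2 .
$$
When $\Delta_j$ is large, (2.9) lets us absorb the first term on the right, so
$$
\int_0^Te^{-2\sigma t}\|\chi X\|^2\le\int_0^Te^{-2\sigma t}\|\chi'X\|^2 .
$$
Fix $t_*\in(t_1,t_2)$ and $T'\in(t_*,T)$. Take $\chi$ supported in $(t_1,T)$ and equal to $1$ on $[t_*,T']$. Then $\chi'X$ is supported in $[T',T]$, and letting $\sigma\to+\infty$ gives $X=0$ on $(t_*,T')$. The symmetric choice with $\sigma\to-\infty$ gives $X=0$ on $(0,t_*)$. ∎

## 3. Leaders without a saddle point

In this section the assumptions of Theorem 1.2 hold, and constants depend only on $\omega,\mathcal O,\mathcal O_d,T_0$. The argument has three parts.

i) We find a concentrated state near which the adjoint state is too large for (2.5) to hold with small $v,\psi$.

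ii) We choose a ball of leaders on which saddle points, if they all exist, are small, unique and continuous in $h$.

iii) By Schauder's theorem, some leader in the ball then keeps the state near the one in i), in spite of the replies of the other two players. This is a contradiction.

Fix open intervals $\omega_0\Subset\omega\cap\mathcal O_d$ and $\mathcal O_0\Subset\mathcal O$ with disjoint closures, and a point $x_0\in\omega_0$. Put $\tau_0=T_0/4$. The construction has a frequency $\lambda$ and a duration $\tau$, with
$$
\lambda\ge\lambda_0,\qquad 2\tau_0\le\tau\le T/2,\qquad N:=\lambda^4\tau .\tag{3.1}
$$
The constant $\lambda_0$ will be enlarged finitely many times. Note that $\lambda^4\le CN$, so $N$ is large when $\lambda_0$ is large.

### 3.1. An unstable profile

**Lemma 3.1.** *There are real functions $U\in C_c^\infty(\mathbb R)$ and $W\in\mathcal S(\mathbb R)$ such that*
$$
W''''+UW'+4W=0,\qquad\int_{\mathbb R}W\ne0 .
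$$

*Proof.* The functions $e^{\pm\xi}\sin\xi$ solve $W''''+4W=0$. For $a>0$, let $W=e^\xi\sin\xi$ for $\xi\le-\frac12$ and $W=ae^{-\xi}\sin\xi$ for $\xi\ge\frac12$. Then $W(-\frac12)<0<W(\frac12)$, and $W'(\pm\frac12)>0$ because $\frac12<\frac\pi4$. So $W$ extends smoothly to $\mathbb R$ with $W'>0$ on $[-\frac12,\frac12]$.

The function $W''''+4W$ is smooth and supported in that interval. Hence $U=-(W''''+4W)/W'$, extended by zero, is smooth. Finally, $\int_{1/2}^\infty e^{-\xi}\sin\xi\,d\xi>0$ and $W\ge W(-\frac12)$ on $[-\frac12,\frac12]$. Thus $\int W>0$ for large $a$. ∎

Consider $\mathcal L=-\partial_\xi^4+U\partial_\xi$ on $L^2(\mathbb R;\mathbb C)$, with domain $H^4(\mathbb R)$. It is a relatively compact perturbation of $-\partial_\xi^4$. So it generates an analytic semigroup, and its spectrum in $\{\operatorname{Re}\ge1\}$ consists of finitely many eigenvalues of finite algebraic multiplicity.

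Choose $1\le\kappa_1<\kappa_2<4$ so that there is no spectrum in $\{\kappa_1\le\operatorname{Re}\le\kappa_2\}$. Let $P$ be the spectral projection for $\{\operatorname{Re}>\kappa_2\}$. By the standard spectral splitting [9, §1.5], for $s\ge0$,
$$
\|e^{s\mathcal L}PZ\|\ge ce^{\kappa_2s}\|PZ\|,\qquad
\|e^{s\mathcal L}(1-P)Z\|\le Ce^{\kappa_1s}\|(1-P)Z\|.\tag{3.2}
$$
Lemma 3.1 gives $\mathcal L^*W'=-(W''''+UW')'=4W'$, so $P^*W'=W'$. Therefore
$$
\langle PU,W'\rangle=\int UW'=-4\int W\ne0 .
$$
Since $\mathcal L$ is invertible on the range of $P$, there is $V\ne0$ in that range with $\mathcal LV=PU$.

### 3.2. Growth of the adjoint state

Let $U_\lambda(x)=\lambda^3U(\lambda(x-x_0))$. It is supported in $\omega_0$ when $\lambda_0$ is large.

**Proposition 3.2.** *There are $\kappa,\lambda_0>0$ with the following property. If (3.1) holds and a state $u$ satisfies $|u-U_\lambda|\le1$ on $I\times(T-\tau,T)$, then its adjoint state satisfies*
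$$
\|z\|_{L^2(\mathcal O\times(0,T))}\ge e^{\kappa N}.
$$

*Proof. Step 1: rescaling.* For $\xi\in I_\lambda=\lambda(I-x_0)$ and $0\le s\le N$, put $Z(\xi,s)=\lambda z(x_0+\xi/\lambda,T-s/\lambda^4)$. In these variables $u=\lambda^3(U+\zeta)$ with $|\zeta|\le\lambda^{-3}$. Equation (2.3) becomes
$$
Z_s+Z_{\xi\xi\xi\xi}=UZ_\xi+U+G,\qquad Z(0)=0,
$$
where
$$
G=-\lambda^{-2}Z_{\xi\xi}+\zeta Z_\xi+\zeta1_{\lambda(\mathcal O_d-x_0)},\qquad \|G\|\le C\lambda^{-2}(\|Z\|_{H^2}+1).
$$
Let $S>0$, to be fixed below. For $0\le s_0\le s_1\le\min\{s_0+S,N\}$, the energy estimate gives
$$
\|Z(s_1)\|+\|Z\|_{L^2(s_0,s_1;H^2)}\le C_S(\|Z(s_0)\|+1),\tag{3.3}
$$
with $C_S$ independent of $\lambda$.

*Step 2: comparison with the line.* Let $\chi(\xi)=\chi_0(x_0+\xi/\lambda)$, where $\chi_0\in C_c^\infty(I)$ equals $1$ on $\omega_0$. Put $Z_1=\chi Z$, extended by zero, and $Z_2=(1-\chi)Z$. Then
$$
\begin{aligned}
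\partial_sZ_1&=\mathcal LZ_1+U+\big(\chi G+[\partial_\xi^4,\chi]Z\big)&&\text{on }\mathbb R,\\
\partial_sZ_2&=-\partial_\xi^4Z_2+\big((1-\chi)G-[\partial_\xi^4,\chi]Z\big)&&\text{on }I_\lambda,
\end{aligned}
$$
and $Z_2$ is clamped. The derivatives of $\chi$ are $O(\lambda^{-1})$. So the two error terms in parentheses have $H^{-2}$ norm at most $C\lambda^{-1}(\|Z\|_{H^2}+1)$.

By the energy estimate and (3.3), their contributions to $Z_1$ and $Z_2$ over $[s_0,s_0+S]$ have $L^2$ norm at most $C_S\lambda^{-1}(\|Z(s_0)\|+1)$. Without its error term, the equation for $Z_2$ does not increase the $L^2$ norm.

*Step 3: an invariant cone.* For $nS\le N$ set
$$
a_n=\|PZ_1(nS)+V\|,\qquad b_n=\|(1-P)Z_1(nS)\|+\|Z_2(nS)\|+1 .
$$
Then $a_0=\|V\|$, $b_0=1$ and $\|Z(nS)\|+1\le C(a_n+b_n)$. Moreover $P\int_0^Se^{s\mathcal L}U\,ds=e^{S\mathcal L}V-V$. Duhamel's formula, (3.2) and Step 2 give
$$
\begin{aligned}
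a_{n+1}&\ge c_1e^{\kappa_2S}a_n-C_S\lambda^{-1}(a_n+b_n),\\
b_{n+1}&\le C_1e^{\kappa_1S}b_n+C_S\lambda^{-1}(a_n+b_n),
\end{aligned}
$$
where $c_1>0$ and $C_1\ge1$ do not depend on $S$ or $\lambda$.

Fix $S$ so that $B:=c_1e^{\kappa_2S}\ge4C_1e^{\kappa_1S}$. For $\lambda_0$ large, the inequality $a_n\ge\|V\|b_n$ implies
$$
a_{n+1}\ge\tfrac12Ba_n\ge\|V\|b_{n+1}.
$$
Since $B\geq4$, induction gives $a_n\ge2^n\|V\|$. Combining $a_n\le C(\|Z(nS)\|+1)$ with (3.3), we obtain
$$
\|Z(s)\|+1\ge c\,2^{s/S}\qquad(0\le s\le N-S).\tag{3.4}
$$

*Step 4: observation from $\mathcal O$.* If $t$ lies in the middle half of $(T-\tau,T-\tau+\tau_0)$, then $s=\lambda^4(T-t)$ lies in $[N/2,N-S]$ for $\lambda_0$ large. Also $\|z(t)\|=\lambda^{-3/2}\|Z(s)\|$.

Apply (5.2) on $(T-\tau,T-\tau+\tau_0)$, where $\|u\|_\infty\le C\lambda^3\le CN^{3/4}$. Together with (3.4), this gives
$$
cN^{-3/8}\big(c\,2^{N/(2S)}-1\big)\le e^{CN^{3/10}}\big(CN^{3/4}+\|z\|_{L^2(\mathcal O\times(0,T))}\big).
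$$
The claim follows with $\kappa=1/(4S)$, after enlarging $\lambda_0$. ∎

### 3.3. Making the follower act

To use Proposition 2.4 we must exclude $v=0$. A fixed small action of the leader during $(0,\tau_0)$ does this.

**Lemma 3.3.** *There are $Y\in C_c^\infty(\omega_0\times(0,\tau_0))$ and $\delta\in(0,1]$, independent of $T$, such that*
$$
\|f-(Y_t+AY+YY_x)\|_{L^2(I\times(0,\tau_0))}\le2\delta
$$
*implies $F'(f)1_{\mathcal O}\ne0$.*

*Proof.* Suppose that $\mathcal O_0$ lies to the left of $\omega_0$. Let $\eta$ be smooth, zero to the left of $\mathcal O_0$, and equal to $1-\cos(1-x)$ to its right. In the opposite case, exchange the sides and use $1-\cos x$. Then $\eta\in H_0^2(I)$, $A\eta=0$ outside $\overline{\mathcal O_0}$, and $\eta>0$ on $\omega_0$.

Choose $Y_0\in C_c^\infty(\omega_0\times(\tau_0/3,2\tau_0/3))$ with $\iint\eta Y_0=1$. Choose $\beta\in C_c^\infty(0,\tau_0)$ equal to $1$ on $[\tau_0/4,3\tau_0/4]$.

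Let $0<\varepsilon\le1$. Suppose that $|u-\varepsilon Y_0|\le\varepsilon^2$ on $I\times(0,\tau_0)$ and that $z=0$ on $\mathcal O\times(0,\tau_0)$. Estimate (5.2) on $(0,\tau_0)$ gives $\|z_x\|_{L^2(I\times\operatorname{supp}\beta)}\le C\varepsilon$. On $(0,\tau_0/3)$ and $(2\tau_0/3,\tau_0)$ we have $|u|\le\varepsilon^2$, so (5.2) gives $\|z\|_{L^2(I\times\operatorname{supp}\beta')}\le C\varepsilon^2$.

Test (2.3) with $\beta\eta$. Since $zA\eta=0$ for $t<\tau_0$,
$$
\varepsilon-C\varepsilon^2\le\iint\beta\eta\,u1_{\mathcal O_d}=\iint\beta'\eta z-\iint\beta\eta\,uz_x\le C\varepsilon^2 .
$$
This is false for small $\varepsilon$. Fix such an $\varepsilon$ and put $Y=\varepsilon Y_0$. Continuity of the solution map on $(0,\tau_0)$ gives $\delta$ for which the hypothesis of the lemma implies $|u^f-Y|\le\varepsilon^2$ on $I\times(0,\tau_0)$. ∎

### 3.4. The fixed point argument

Let $\theta(t)\in[0,1]$ be smooth, with $\theta=0$ for $t\le T-\tau-\tau_0$, $\theta=1$ for $t\ge T-\tau$, and $|\theta'|\le C$. Define
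$$
r=Y+\theta U_\lambda,\qquad h_0=r_t+Ar+rr_x .
$$
Taking the residual of an unstable state as the force is a familiar device in fluid mechanics; see for instance [18].

Since $T-\tau-\tau_0\ge\tau_0$, we have $r=Y$ for $t\le\tau_0$ and $r=U_\lambda$ for $t\ge T-\tau$. The function $h_0$ vanishes for $x\notin\omega_0$. For $t>\tau_0$ it is $O(\lambda^7)$ and is supported in a rectangle of width $1/\lambda$ and duration at most $2\tau$. Hence every element of
$$
\mathcal B=\{h\in L^2(\omega\times(0,T)):|h-h_0|_2\le\delta\}
$$
satisfies
$$
|h|_1\le C\lambda^6\tau^{1/2}=CN^{3/2}\tau^{-1},\qquad
|h|_2\le C\lambda^{13/2}\tau^{1/2}=CN^{13/8}\tau^{-9/8}.\tag{3.5}
$$

**Proposition 3.4.** *Let (3.1) hold with $\lambda_0$ large, and let $\mu\le e^{\kappa N/2}$. There is no continuous map $h\mapsto(v(h),\psi(h))$ on $\mathcal B$ such that each $(v(h),\psi(h))$ is a critical point for $h$ and $|v(h)|_2+|\psi(h)|_2\le N^{-2}$.*

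*Proof.* Choose $k=C\lambda^4\ge1$ with $|r|+|r_x|\le k1_\omega$. For $|g|_2\le1$, let $w=w[g]$ solve the damped equation
$$
w_t+Aw+(rw)_x+ww_x+k1_\omega w=g,\qquad w(0)=0.\tag{3.6}
$$
Multiply by $w$. Since $k1_\omega+\frac12r_x\ge0$, we get $\frac d{dt}\|w\|^2+\|w_{xx}\|^2\le\|g\|^2$. Multiplying by $Aw$ instead gives
$$
\frac d{dt}\langle Aw,w\rangle\le C\|g\|^2+C(k^2+\|w\|^2)\|w_{xx}\|^2 .
$$
Integrating both inequalities, we obtain
$$
k|w|_2+\|w\|_{L^\infty(Q)}\le Ck|g|_2.\tag{3.7}
$$

Suppose that the map in the statement exists. Put $g(h)=v(h)+\psi(h)$ and
$$
\mathcal K(h)=h_0-k1_\omega\,w[g(h)] .
$$
For $g=g(h)$, the right side of (3.7) is at most $C/N$, which is at most $\delta\le1$ for $\lambda_0$ large. So $\mathcal K$ maps $\mathcal B$ into itself. By Lemma 5.1, it is continuous and has relatively compact image. Schauder's theorem gives $h\in\mathcal B$ with $\mathcal K(h)=h$.

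For this $h$, (3.6) says that $u=r+w[g(h)]$ solves (1.1) with force $h+v(h)+\psi(h)$. By (3.7), $|u-U_\lambda|\le1$ on $I\times(T-\tau,T)$. Proposition 3.2 and (2.5) now give
$$
e^{\kappa N}\le\|z\|_{L^2(\mathcal O\times(0,T))}\le\min\{\ell^2|v(h)|_2,\ \gamma^2|\psi(h)|_2\}\le\mu^2N^{-2}<e^{\kappa N},
$$
a contradiction. ∎

*Proof of Theorem 1.2.* With $\lambda_0$ now fixed, set
$$
N=2L/\kappa,\qquad\tau=\min\{T/2,\ N/\lambda_0^4\},\qquad\lambda=(N/\tau)^{1/4}.
$$
Then $\mu=e^{\kappa N/2}$, and (3.1) holds if $\mu_0$ is large. With this choice of $\tau$, (3.5) gives (1.2) for every $h\in\mathcal B$.

Suppose that every $h\in\mathcal B$ has a saddle point. By Lemma 2.3 a) and (3.5), for $\mu_0$ large, all these saddle points satisfy
$$
|v|_2+|\psi|_2\le CN^{13/8}e^{-\kappa N/2}\le\min\{\delta,N^{-2}\}.
$$
Lemma 3.3 applies to $f=h+v+\psi$, so $v\ne0$ by (2.5). By Proposition 2.4 the saddle point is unique for each $h\in\mathcal B$. By Lemma 2.3 b) it then depends continuously on $h$. This contradicts Proposition 3.4.

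Hence some $h\in\mathcal B$ has no saddle point. By Lemma 2.3 b), the set of leaders without a saddle point is open. It therefore contains an element of $C_c^\infty(\omega\times(0,T))$ within distance $1$ of $h$, and this element still satisfies (1.2). Lemma 2.3 c) gives the last assertion. ∎

## 4. Comments and open problems

- **Proposition 2.2 is sharp.** For $\tau=T/2$, the state $r$ has a force with $|h_0|_1\le C\lambda^6T^{1/2}$, while $\int\|r_x\|_\infty^2\ge c\lambda^8T$. For $\lambda=\lambda_0$, it has $|h_0|_1\le C\tau^{1/2}$ and $\int\|r_x\|_\infty^2\ge c\tau$. So both terms of the minimum are attained up to constants.

- **The game without disturbance.** Take $\psi=0$, as in [13, Problem 2]; see also [3]. Under the assumptions of Theorem 1.2 with $\mu=\ell$, some leader satisfying (1.2) has at least two optimal replies. Indeed, minimizers exist, satisfy $\ell|v|_2\le|h|_2$, and have the property in Lemma 2.3 b). If they were unique on $\mathcal B$, they would depend continuously on $h$. The proof of Proposition 3.4 excludes this, using only $z1_{\mathcal O}=-\ell^2v$.

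- **The exponential law needs the fourth-order operator.** Consider the viscous Burgers equation with Dirichlet conditions, zero data and $|f|_2\le 3R$. The maximum principle gives $\|y(t)\|_{L^1}\le T^{1/2}|g|_2$ and $\|z\|_\infty\le CRT^{1/2}$. Since $|\int uyy_x|\le CR\|y\|_{L^1}^{1/3}\|y_x\|^{5/3}$, the energy estimate gives $|y_x|_2^2\le CR^6T^2|g|_2^2$. Integrating by parts in (2.4) yields $\|F''\|\le CR^7T^{5/2}$. The argument of Section 2.3 then gives a polynomial threshold.

- **The $L^2$ norm at a fixed horizon.** Here our bounds do not match. For large $R$, the logarithm of the threshold lies between $cR^{8/13}$ and $CR^{2/3}$. The exact power is open.

- **Other cases.** Theorem 1.2 does not cover $\mu<\mu_0$ or $\omega\cap\mathcal O_d=\emptyset$. We also do not know whether the threshold for $h=0$ can be chosen independently of $u_0$.

## 5. Appendix

Let $\mathcal W(t_1,t_2)=L^2(t_1,t_2;H^4\cap H^2_0)\cap H^1(t_1,t_2;L^2)$. This space embeds continuously in $C([t_1,t_2];H_0^2)$ and compactly in $C([t_1,t_2];C^1[0,1])$; see [17].

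**Lemma 5.1.** *Let $a,b\in L^\infty(Q)$, $\iota\in\{0,1\}$, $y_0\in H_0^2(I)$ and $g\in L^2(Q)$. The problem*
$$
y_t+Ay+ay_x+by+\iota\,yy_x=g,\qquad y(0)=y_0,
$$
*has a unique solution in $\mathcal W(0,T)$, bounded in terms of $T$ and the norms of the data. The map $g\mapsto y$ is smooth, and it sends weakly convergent sequences to sequences converging in $C([0,T];C^1[0,1])$.*

*Proof.* Use Galerkin approximations in the eigenbasis of $A$. Since $\int y^2y_x=0$, testing with $y$ gives a bound in $L^\infty(L^2)\cap L^2(H^2)$. Since $\|yy_x\|\le\|y\|\|y_{xx}\|$, testing with $Ay$ then gives a bound in $\mathcal W(0,T)$. The compact embedding allows passage to the limit.

The difference of two solutions solves a linear equation with bounded coefficients and zero data, so it vanishes. Smoothness follows from the implicit function theorem and the linear case. The last assertion follows from the compact embedding and uniqueness. ∎

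The following Carleman inequality is [19, Theorem 1.1], in the form recalled in [6, Lemma 3.1]. Reversing time exchanges the two signs.

**Lemma 5.2.** *Let $\mathcal O'\subset I$ be nonempty and open, and let $\vartheta(t)=((t-t_1)(t_2-t))^{-1}$. There are a positive function $\alpha\in C^\infty[0,1]$ and constants $s_0,C$, depending only on $\mathcal O'$ and $t_2-t_1$, such that for $s\ge s_0$ and $y\in\mathcal W(t_1,t_2)$,*
$$
\begin{aligned}
&\iint e^{-2s\alpha\vartheta}\big((s\vartheta)^7y^2+(s\vartheta)^5y_x^2+(s\vartheta)^3y_{xx}^2\big)\\
&\qquad\le C\iint e^{-2s\alpha\vartheta}\big(|y_{xxxx}\pm y_t|^2+1_{\mathcal O'}(s\vartheta)^7y^2\big),
\end{aligned}\tag{5.1}
$$
*where the integrals are over $I\times(t_1,t_2)$.*

Suppose that $z\in\mathcal W(t_1,t_2)$ satisfies $-z_t+Az-uz_x=G$ with $u$ bounded. Take $\mathcal O'=\mathcal O$ and $s=C(1+\|u\|_\infty^{2/5})$ in (5.1), with $C$ large. The terms $z_{xx}$ and $uz_x$ are then absorbed. For every compact set $\Theta\subset(t_1,t_2)$ we obtain
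$$
\|z\|_{L^2(\Theta;H^1(I))}\le e^{C(1+\|u\|_\infty^{2/5})}\big(\|G\|_{L^2(I\times(t_1,t_2))}+\|z\|_{L^2(\mathcal O\times(t_1,t_2))}\big).\tag{5.2}
$$
Here $C$ depends only on $\mathcal O$, $t_2-t_1$ and the distance from $\Theta$ to $\{t_1,t_2\}$.
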